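\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\sE}{\mathsf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\gibbs}[1]{\langle #1\rangle}
\newcommand{\esum}{\sideset{}{'}\sum}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
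\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{The ferromagnetic boundary of the nearest-neighbour spin glass\\ becomes vertical in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the nearest-neighbour Ising model on $\Z^d$ with independent couplings of mean
$J_0/\sqrt{2d}$, either $\pm1$ or Gaussian of variance one, at temperature $T\sqrt{2d}$. We prove
that for every fixed $T>0$ and $J_0>\max(1,T)$ it has ferromagnetic long-range order in all
sufficiently high dimensions. Such order is known to be absent for $J_0\le1$. Below the Nishimori
point the ferromagnetic boundary therefore converges, as $d\to\infty$, to the vertical line $J_0=1$
that Pei recently established for the Sherrington--Kirkpatrick model. The proof takes the
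zero-field susceptibility of that model, computed by Pei from a theorem of Lopatto, as an input. It
is a Peierls argument built on gauge transformations and on a dimension-free multiscale
construction that isolates a domain wall. Zero temperature is not covered, and we do not claim
exact verticality in any fixed dimension.
\end{abstract}

\section{Introduction}

\subsection{The question}

In an Ising model with independent Gaussian or $\pm1$ couplings of positive mean, each disorder
strength has a distinguished temperature, the Nishimori temperature, at which the Gibbs measure is
a Bayesian posterior. Ferromagnetic order at any temperature implies order at that
one~\cite{N81}. Nishimori argued for a converse~\cite{N86}: order at the Nishimori temperature
should survive all further cooling. The ferromagnetic boundary below the multicritical (Nishimori)
point would then be vertical in the plane of bias and temperature.

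Pei~\cite{Pei} proved this for the Sherrington--Kirkpatrick (SK) model, whose magnetized region is
$\{J_0>\max(1,T)\}$. The same paper shows that cooling can destroy order in $p$-spin models and on a
decorated planar lattice, and it points out that none of these results bears on $\Z^d$. Simulations
on $\Z^2$ find a boundary that bends slightly~\cite{TK}. What one can hope for on the lattice is
thus an asymptotic statement. Does the boundary of the nearest-neighbour model become vertical as
the dimension grows?

The usual mean-field heuristics do not answer this. For $T<1$ the value $J_0=1$ is an effect of
replica symmetry breaking. The replica-symmetric equations~\cite{SK} give instead a boundary that
moves to $J_0=\sqrt{\pi/2}$ as $T\to0$, and a bending boundary also appears on a tree with fixed
boundary spins~\cite{CCCST}. A proof must therefore use the structure of the spin-glass phase. It
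must also exclude domain walls, which the free energy per site does not see.

\subsection{Main results}

Let $\T=(\Z/L\Z)^d$ with its nearest-neighbour edges. The couplings $J_e$ are independent, with
\[
J_e\sim N\bigl(J_0/\sqrt{2d},\,1\bigr)\qquad\text{or}\qquad
J_e\in\{\pm1\},\quad \mathbb P(J_e=-1)=p=\frac12-\frac{J_0}{2\sqrt{2d}} .
\]
The Gibbs measure $\gibbs\cdot$ on $\{\pm1\}^\T$ is proportional to
$\exp\bigl(\sum_{e=xy}J_e\sigma_x\sigma_y/(T\sqrt{2d})\bigr)$, and $M_L=L^{-d}\sum_x\sigma_x$.

\begin{theorem}[Long-range order]\label{thm:main}
Let $T>0$ and $J_0>\max(1,T)$. There are $c>0$ and $d_0$ such that, for both coupling laws and every
$d\ge d_0$,
\[
\E\gibbs{M_L^2}\ge c\qquad\text{for all }L\ge d,
\]
and the model on $\Z^d$ almost surely has at least two Gibbs states. The constants $c$ and $d_0$ can
be chosen uniformly on compact subsets of $\{T>0,\ J_0>\max(1,T)\}$.
\end{theorem}

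The opposite side of the line $J_0=1$ is known. By Nishimori's inequality~\cite{N81},
$(\E\gibbs{\sigma_x\sigma_y})^2$ is at most the value of $\E\gibbs{\sigma_x\sigma_y}^2$ at the
Nishimori temperature. By~\cite{AB,PW}, that value is at most the probability that $x$ and $y$ are
connected in bond percolation with parameter $J_0^2/(2d)$. For $0<J_0\le1$ this probability decays
exponentially, so $\E\gibbs{M_L^2}\to0$ for every $T$ and $d$. Put
$J_c(T,d)=\inf\{J_0>0:\liminf_L\E\gibbs{M_L^2}>0\}$.

\begin{corollary}[Asymptotic verticality]\label{cor:main}
For every $T_0\in(0,1]$, $J_c(T,d)\to1$ as $d\to\infty$, uniformly in $T\in[T_0,1]$. For the
$\pm J$ model, the critical density of negative bonds at these temperatures is
\[
p_c=\frac12-\frac{1+o(1)}{2\sqrt{2d}} .
\]
\end{corollary}

The Nishimori temperature tends to $1/J_0$ in our units, so the threshold on the Nishimori line has
the same asymptotics. Any reentrance above the temperature $T_0$ is thus confined to a window of
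biases of width $o(1)$. Our $d_0$ is not explicit and depends on $T$, so nothing follows for ground
states.

\subsection{Relation to earlier work}

\paragraph{Order on the lattice.} Off the Nishimori line, the standard tool is the quenched Peierls
bound of Horiguchi and Morita~\cite{HM}. In our scaling it gains at best a factor
$\exp(-CJ_0^2/d)$ per contour edge, while contours have entropy of order $(\log d)/d$ per
edge~\cite{LM,BB}. It therefore needs $J_0$ of order at least $\sqrt{\log d}$. The path methods
of~\cite{AMMSS,GS} use the Bayesian structure of the Nishimori line. We know of no earlier proof of
order at a fixed $(J_0,T)$ off that line for all large $d$.

\paragraph{The mean-field limit.} Franz and Toninelli~\cite{FT} proved that the free energy of Kac
spin glasses converges to the SK value. The recent preprint~\cite{EA1} proves the corresponding
zero-field statement for the nearest-neighbour model as $d\to\infty$, and~\cite{EA2} studies the
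local overlap law in this limit. We need a version with a Gaussian field
(Proposition~\ref{prop:compare}). We prove it in the appendix and claim no novelty for it.

The one recent result that we use without proof is the following. Let $F^{\rm SK}(\beta,b)$ be the
limit of
$n^{-1}\E\log\sum_\sigma\exp(\beta n^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j+b\sum_i\sigma_i)$. Then
for every $\beta>0$
\begin{equation}\label{eq:toulouse}
\lim_{b\to0}\frac{2\,(F^{\rm SK}(\beta,b)-F^{\rm SK}(\beta,0))}{b^2}=\frac1{\max(1,\beta)} .
\end{equation}
This is Toulouse's identity~\cite{Tou}, proved in~\cite[Theorem~3.1]{Pei} from Lopatto's theorem on
the support of the Parisi measure~\cite{Lop}; both are preprints. Its role in the SK phase diagram
was pointed out by Dey and Kang~\cite{DK}.

\paragraph{Methods.} Transforming spins and disorder together in a Peierls argument is the idea of
Ding and Zhuang for the random-field model~\cite{DZ}. We also use the pinning lemma
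of~\cite{Mon,RT} and the $L^1$ total-variation smoothing of Chan and Esedo\=glu~\cite{CE}.
Describing a contour by a sparse approximation is standard in high dimension; see~\cite{PS}.

\subsection{How the proof goes}

\paragraph{Local order.} By~\eqref{eq:toulouse}, zero magnetization is unstable on every set whose
boundary is small compared with its volume (Lemma~\ref{lem:instab}). Gauge symmetry gives two more
inequalities. Reversing the spins in a set changes the free energy only through the mean couplings
on its boundary (Lemma~\ref{lem:excess}), and a spin follows the field of its neighbours
(Lemma~\ref{lem:response}). Together they show that, away from domain walls, most sites have a
local magnetization bounded away from zero (Proposition~\ref{prop:core}).

\paragraph{The obstruction.} In high dimension many large sets have a boundary comparable to their
volume, and our inequalities allow the magnetization to vanish on such sets. Erasing a wall that
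runs through them gains nothing and still produces errors. These sets are rare, but their total size
can far exceed the area of a macroscopic wall, and they can be attached to it. We must cut the wall
free of them, at a cost that is small compared with the area that we keep.

\paragraph{Isolating a wall.} We smooth the minus phase at every dyadic scale. Going from large
scales to small, we divide a weight by $8$ far from the smoothed boundary and leave it unchanged on
that boundary. The costs of the resulting cuts telescope. The total weight is controlled by a
dimension-free bound on the volume of tubes (Lemma~\ref{lem:smooth}), which comes from
submodularity and translation invariance. The outcome is a set to flip that has a very short
description (Proposition~\ref{prop:wall}).

\paragraph{Two kinds of wall.} Across a diagonal wall each boundary site has many broken edges, and
the energy gained by flipping is computed by pinning. Across a coordinate hyperplane it has only
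one, and pinning says nothing. There we use a two-spin correlation inequality that holds in every
environment (Lemma~\ref{lem:cavity}).

\subsection{Organization}

Section~\ref{sec:bulk} proves the instability on the whole torus, and Section~\ref{sec:local} the
local inequalities. Section~\ref{sec:core} deduces local order. Section~\ref{sec:geom} is
deterministic and isolates a wall. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and
Section~\ref{sec:disc} lists open problems.

\section{The bulk instability}\label{sec:bulk}

\subsection{Notation}

Put $D=2d$, $N=L^d$, $\beta=1/T$, $\gamma=\beta J_0$ and $\sigma_e=\sigma_x\sigma_y$ for $e=xy$. The
Gibbs weight is $\exp\sum_eK_e\sigma_e$ with $K_e=\beta J_e/\sqrt D$, and the hypothesis reads
$\gamma>\max(1,\beta)$. The \emph{Gaussian model with bias $s$} has $K_e\sim N(s/D,\beta^2/D)$.

Let $P$ be the transition matrix of simple random walk on $\T$, and let $h=P\sigma$. We write
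$\sum'_e=D^{-1}\sum_e$ for sums over edges. For $f:\T\to\R$ put
\[
\Per f=\esum_{xy}|f_x-f_y|,\qquad \psi_f(x)=\sum_yP_{xy}|f_x-f_y| .
\]
For a set $U$, $\partial U$ is its edge boundary and $\Per U=\Per\ind_U=|\partial U|/D$. For a law
$\nu$ on spin configurations, $\nu(\Phi)$ is the mean of $\Phi$. We set $\sgn0=1$.

Constants $c,C$ depend only on $\beta$ and $\gamma$, and $C_\eps$ also on $\eps$. Every statement is
made for $L\ge d$ and for $d$ large, depending on $\beta,\gamma$ and on the fixed parameters (such as
$\eps,\delta,t$) of that statement.

\subsection{Two entropy lemmas}

For a law $\nu$ with $m_x=\nu(\sigma_x)$ and a set $\Omega$, put
$\cV(\nu,\Omega)=\sum_{x,y\in\Omega}(P+P^2)_{xy}|\Cov_\nu(\sigma_x,\sigma_y)|$. If $|f|\le1$ and $f$ is
supported in $\Omega$, then
\begin{equation}\label{eq:V}
\nu\bigl(\|P(f\sigma)-P(fm)\|_2^2\bigr)\le\cV(\nu,\Omega).
\end{equation}

\begin{lemma}[Pinning~\cite{Mon,RT}]\label{lem:pin}
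For all $\nu$ and $\Omega$ there is $Z\subset\Omega$ such that the random law
$\nu'=\nu(\cdot\mid\sigma_Z)$ satisfies, for every law $\rho$,
\[
\bE\,\cV(\nu',\Omega)\le2d^{-1/4}|\Omega|,\qquad
\bE\KL(\nu'|\rho)\le\KL(\nu|\rho)+d^{-1/2}|\Omega| .
\]
\end{lemma}

\begin{proof}
Reveal $q=\lceil d^{-1/2}|\Omega|\rceil$ independent uniform sites of $\Omega$ one at a time. By the
chain rule for mutual information, some $Z$ with $|Z|<q$ has
$\sum_{x,y\in\Omega}I(\sigma_x;\sigma_y\mid\sigma_Z)\le|\Omega|^2/q$. Pinsker's inequality gives
$\bE\sum_{x,y}\Cov_{\nu'}(\sigma_x,\sigma_y)^2\le2\sqrt d\,|\Omega|$. Now use Cauchy--Schwarz and
$\sum_y((P+P^2)_{xy})^2\le4/D$. Conditioning raises the mean relative entropy by the entropy of
$\sigma_Z$.
\end{proof}

Let $\Q=\E\gibbs\cdot$ be the averaged law of the spins. For a set $\sE$ of edges, $\E_\sE$ is the
expectation over the couplings in $\sE$.

\begin{lemma}\label{lem:entropy}
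For all $\nu$, $\sE$ and functions $\Phi$ of the spins, with $\mathcal H=\KL(\nu|\Q)$,
\[
\nu(\Phi)\le\sup\E_\sE\log\gibbs{e^\Phi}+\mathcal H+C\sqrt{\mathcal H|\sE|/D},
\]
the supremum being over the couplings outside $\sE$. The same holds with an external field.
\end{lemma}

\begin{proof}
Extend $\nu$ to a law of $(J,\sigma)$ by keeping the conditional law of $J$ given $\sigma$. The
relative entropy is still $\mathcal H$. By the chain rule and the Gibbs variational principle,
$\nu(\Phi)\le\mathcal H+\nu(X)$ with $X=\log\gibbs{e^\Phi}$. Since $|\partial X/\partial K_e|\le2$,
the variable $X-\E_\sE X$ is sub-Gaussian with variance proxy $C|\sE|/D$. The entropy inequality
bounds its $\nu$-mean by the last term.
\end{proof}

\subsection{Neighbouring spins are positively correlated}

For a $D$-regular graph $G$ on $N$ vertices and independent standard Gaussians $g_e,z_x$, put
\[
f_G(\beta,b)=\frac1N\E\log\sum_\sigma\exp\Bigl(\frac\beta{\sqrt D}\sum_eg_e\sigma_e+b\sum_xz_x\sigma_x\Bigr).
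\]

\begin{proposition}\label{prop:compare}
If $G$ and $G'$ are finite vertex-transitive graphs of degree at least $D$, then
$|f_G(\beta,b)-f_{G'}(\beta,b)|\le CD^{-1/6}$.
\end{proposition}

The proof is in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:bulk}
Let $\gamma_1>\max(1,\beta)$. There is $c=c(\beta,\gamma_1)>0$ such that, for large $d$, the Gaussian
model on $\T$ with bias $\gamma_1$ has $\E\gibbs{\sigma_e}\ge c$ for every edge $e$.
\end{proposition}

\begin{proof}
Let $f(s)$ be the expected log partition function per site at bias $s$. It is convex, and
$2f'(s)=\E\gibbs{\sigma_e}$ by symmetry. So it suffices to show $f(\gamma_1)-f(0)\ge c$.

For $a\in\R^\T$, let $F(a)$ and $\tilde F(a)$ be the expected log partition functions at bias $0$ in
the fields $a_x$ and $a_xz_x$. By gauge symmetry, $F$ is unchanged if the $a_x$ receive independent
fair signs. Lindeberg replacement with three matching moments gives
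$|F(a)-\tilde F(a)|\le C\sum_xa_x^4$, and the same is true on the complete graph. Fix a small $b>0$.
By Proposition~\ref{prop:compare}, as $d\to\infty$,
\begin{equation}\label{eq:field}
F(b\ind)/N-f(0)=F^{\rm SK}(\beta,b)-F^{\rm SK}(\beta,0)+O(b^4)+o(1).
\end{equation}

In the model with Gaussian fields, gauge symmetry shows that under $\E\gibbs\cdot$ the vector
$(g_e\sigma_e,z_x\sigma_x)$ has density $2^N\gibbs{\ind\{\sigma=\ind\}}$ with respect to the standard
Gaussian law. The logarithm of this density is a linear function minus the convex function $\log Z$.
By the Brascamp--Lieb inequality~\cite{BL}, the vector has covariance at most $I$. Hence
$\nabla^2\tilde F\preceq I$. Put $\bar m=\partial\tilde F/\partial a_x(b\ind)\in[-1,1]$, which does not
depend on $x$. Let $\gibbs\cdot_b$ be the Gibbs measure at bias $0$ in the uniform field $b$. For
$|\phi_x|\le b$ we get
\[
\E\log\gibbs{e^{\phi\cdot\sigma}}_b\le\bar m\sum_x\phi_x+\tfrac12\|\phi\|_2^2+Cb^4N .
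\]

Pin $\E\gibbs\cdot_b$ on $\T$, let $m$ be the mean of the pinned law, and let $\phi$ be $m-\bar m$
truncated to $[-b,b]$. Then $\phi^2\le\phi(m-\bar m)$ and $(m-\bar m)^2\le2\phi(m-\bar m)/b$. So
Lemma~\ref{lem:entropy} gives $\bE\|m-\bar m\|_2^2\le Cb^3N+o(N)$. With
$m_0=\E\gibbs{\sigma_x}_b=\bE m_x$ it follows that
\[
\E\gibbs{\sigma\cdot P\sigma}_b=\bE[m\cdot Pm]+o(N)\ge Nm_0^2-\bE\|m-m_0\|_2^2+o(N)
\ge N(m_0^2-Cb^3-o(1)).
\]
By Jensen's inequality,
\[
f(\gamma_1)\ge\frac{F(b\ind)}N-bm_0+\frac{\gamma_1}2m_0^2-Cb^3-o(1)
\ge\frac{F(b\ind)}N-\frac{b^2}{2\gamma_1}-Cb^3-o(1).
\]
For small fixed $b$, \eqref{eq:field} and~\eqref{eq:toulouse} now give $f(\gamma_1)-f(0)\ge c$.
\end{proof}

\section{Local inequalities}\label{sec:local}

\subsection{The excess of a law}

Let $\Lambda_\sE(\Phi)=\sup\E\log\gibbs{e^\Phi}$, where the couplings in $\sE$ are independent
$N(\gamma/D,\beta^2/D)$ and the supremum is over all real values of the others. This quantity
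decreases when $\sE$ grows. Define the \emph{excess} of $\nu$, and a rescaled entropy, by
\[
\cE(\nu)=\sup_{\Phi,\sE}\bigl\{\nu(\Phi)-\Lambda_\sE(\Phi)-d^{-1/4}|\sE|/D\bigr\},\qquad
\cD(\nu)=d^{1/4}\KL(\nu|\Q).
\]
Let $\sigma^F$ be $\sigma$ reversed on $F\subset\T$, and let $\nu^F$ be its law under $\nu$.

\begin{lemma}\label{lem:excess}
For all $\nu$ and $F$, we have $0\le\cE(\nu)\le C\cD(\nu)$ and
\[
\cE(\nu^F)\le\cE(\nu)+2\gamma\esum_{e\in\partial F}\nu(\sigma_e)+d^{-1/4}\Per F .
\]
\end{lemma}

\begin{proof}
Taking $\Phi=0$ and $\sE=\emptyset$ gives $\cE\ge0$. For $\pm1$ couplings, Lindeberg replacement
changes $\E_\sE\log\gibbs{e^\Phi}$ by at most $CD^{-3/2}|\sE|$. The upper bound then follows from
Lemma~\ref{lem:entropy} and the inequality of arithmetic and geometric means.

Given $\Phi$ and $\sE$, put $\sE'=\sE\cup\partial F$ and
$\Phi'(\sigma)=\Phi(\sigma^F)-2\gamma\sum'_{\partial F}\sigma_e$. The substitution
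$\sigma\mapsto\sigma^F$ turns the partition function tilted by $\Phi'$ into the one tilted by $\Phi$,
with $K_e$ replaced by $2\gamma/D-K_e$ on $\partial F$. This replacement preserves the Gaussian law.
Hence $\Lambda_{\sE'}(\Phi')=\Lambda_{\sE'}(\Phi)\le\Lambda_\sE(\Phi)$. Test $\nu$ with
$(\Phi',\sE')$.
\end{proof}

In particular, if $\nu'$ is obtained by pinning $\nu$ on $\Omega$, then
\begin{equation}\label{eq:pinned}
\bE\bigl[\cE(\nu')+\cV(\nu',\Omega)\bigr]\le C\cD(\nu)+Cd^{-1/4}|\Omega| .
\end{equation}

\begin{lemma}[Instability]\label{lem:instab}
There are $t_0>0$ and $C_1\ge1$ such that, whenever $|\nu(\sigma_x)|\le t_0$ for all $x\in U$,
\[
|U|\le C_1\bigl(\Per U+\cE(\nu)+\cV(\nu,U)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $\gamma_1\in(\max(1,\beta),\gamma)$. Let $f_U(s)$ be the expected log partition function of the
Gaussian model on $U$ with bias $s$. Deleting a Gaussian coupling changes an expected log partition
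function by at most $C/D$, whatever the other couplings. So deleting $\partial U$ costs at most
$C\Per U$.

Start from the torus with bias $\gamma_1$ and raise the bias to $\gamma$ on the $D(|U|-\Per U)/2$
edges inside $U$. By convexity and Proposition~\ref{prop:bulk}, the expected log partition function
grows by at least $c(|U|-\Per U)$. Thus $f_U(\gamma)-f_U(\gamma_1)\ge c|U|-C\Per U$.

Take $\Phi=-(\gamma-\gamma_1)\sum'_{e\subset U}\sigma_e$, and let $\sE$ consist of the edges meeting
$U$. Deleting $\partial U$ again gives $\Lambda_\sE(\Phi)\le-c|U|+C\Per U$. On the other hand,
$\nu(\Phi)\ge-\gamma(t_0|U|+\cV(\nu,U))$. For small $t_0$ and large $d$, the definition of $\cE$ gives
the claim.
\end{proof}

\subsection{Response to the local field}

Consider finitely many spins $\tau$ with an arbitrary fixed law. Attach one new spin $\sigma_1$, or
two new spins $\sigma_1,\sigma_2$, with the weight
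$\exp\sum_i\sigma_i(\gamma b_i+\beta D^{-1/2}\sum_yg_{iy}\tau_y)$. Here $|b_i|\le1$, each inner sum
has at most $D$ terms, and the $g_{iy}$ are independent standard Gaussians.

\begin{lemma}\label{lem:cavity}
There is $\chi=\chi(\beta,\gamma)\in(0,1]$ with the following properties. For one spin,
$\E\gibbs{\sigma_1}\sgn b_1\ge\chi|b_1|$. For two spins, $\E\gibbs{\sigma_1\sigma_2}\le\Psi(b_1,b_2)$,
where $\Psi$ is the Lipschitz function
\[
\Psi(b_1,b_2)=\begin{cases}-\chi\min(|b_1|,|b_2|)^3,&b_1b_2\le0,\\
\gamma\min(|b_1|,|b_2|),&b_1b_2\ge0.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $Z(s)$ be the weight of $\sigma=s$ when $b=0$. The law of the vector $Z$ is invariant under
reversing either new spin. Jensen's inequality gives $\E Z(s)^{\pm1}\le e^{\beta^2}$, so with
probability at least $\frac12$ all $|\log Z(s)|$ are at most $C$. For one spin,
$\gibbs{\sigma_1}=\tanh(X+\gamma b_1)$ with $X=\frac12\log(Z(+)/Z(-))$ symmetric. This proves the
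first claim.

The function $\E\gibbs{\sigma_1\sigma_2}$ is odd and $\gamma$-Lipschitz in each $b_i$. It remains to
bound it from below for $b_1,b_2>0$. Add independent standard Gumbel variables to the four numbers
$\log Z(\sigma)$, and call the result $u(\sigma)$. For $s\in\{\pm1\}^2$, the maximizer $\sigma(s)$ of
$u(\sigma)+\gamma\sum_ib_is_i\sigma_i$ is a Gibbs sample in the fields $s_ib_i$. By the invariance,
\[
\E\gibbs{\sigma_1\sigma_2}=\tfrac14\,\E\sum_ss_1s_2\,\sigma_1(s)\sigma_2(s).
\]
If $\sigma(s)=s'$, then $\sigma(s')=s'$, because turning the fields towards $s'$ favours $s'$ at least
as much as any other state. So if $s$ contributes $-1$, then one of its two neighbours in the square
$\{\pm1\}^2$ is a fixed point and contributes $+1$. This cannot hold for three values of $s$, so the
sum is nonnegative. It equals $4$ when the oscillation of $u$ is less than $2\gamma\min(b_1,b_2)$, which
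has probability at least $c\min(b_1,b_2)^3$.
\end{proof}

\begin{lemma}[Response]\label{lem:response}
Let $\eps>0$, let $\nu$ be a law with mean $m$, and let $V\subset\T$.
\begin{enumerate}
\item[\textup{(a)}] For all $b\in[-1,1]^V$,
\[
\#\{x\in V:\ m_x\sgn b_x\le\chi|b_x|-\eps\}\le C_\eps\Bigl(\cE(\nu)+\sum_{x\in V}\nu\bigl((h_x-b_x)^2\bigr)\Bigr).
\]
\item[\textup{(b)}] For every $U\supset V$ and every coordinate direction $e_i$,
\[
\sum_{x\in V}\nu\bigl(\sigma_x\sigma_{x+e_i}-\Psi(h_x,h_{x+e_i})\bigr)\le\eps|U|+C_\eps(\Per U+\cD(\nu)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a union of disjoint units, each a site or an edge, with no edge between different units.
For a site $\alpha=x$ put $O_\alpha=-\sigma_x\sgn b_x$ and $\Psi_\alpha=-\chi|b_x|$. For an edge
$\alpha=xy$ put $O_\alpha=\sigma_x\sigma_y$ and $\Psi_\alpha=\Psi(b_x,b_y)$. We claim that
\begin{equation}\label{eq:units}
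\sum_\alpha\bigl(\nu(O_\alpha)-\Psi_\alpha\bigr)\le\eps|S|+C_\eps\Bigl(\cE(\nu)+\sum_{x\in S}\nu\bigl((h_x-b_x)^2\bigr)\Bigr).
\end{equation}
Let $\mathcal R=\gamma\sum_{x\in S}|P(\ind_{S^c}\sigma)_x-b_x|$, a function of the spins outside $S$. Take
$\Phi=s\sum_\alpha O_\alpha-2\mathcal R$ with $s>0$, and let $\sE$ consist of the edges meeting $S$.
Deleting the couplings inside the units changes $\E\log\gibbs{e^\Phi}$ by at most $C|S|/\sqrt d$. Next
replace the mean couplings on $\partial S$ by the fields $\gamma b_x$. This changes the energy by at most
$\mathcal R$, so
\[
\log\gibbs{e^\Phi}\le\log\gibbs{e^{s\sum O_\alpha}}',
\]
where $\gibbs\cdot'$ is the Gibbs measure of the new energy minus $\mathcal R$. Switch on the tilts one
unit at a time. Given all couplings not touching it, each unit is in the setting of
Lemma~\ref{lem:cavity}, and it contributes at most $s\Psi_\alpha+s^2/2$ in mean. Hence
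$\Lambda_\sE(\Phi)\le s\sum\Psi_\alpha+(s^2+Cd^{-1/2})|S|$. Insert this in the definition of $\cE$, divide
by $s$, and use $|v|\le s^2+v^2/s^2$ in $\mathcal R$. For $s$ a small multiple of $\eps$ we
obtain~\eqref{eq:units}.

(a) The torus is $3$-colourable. Apply~\eqref{eq:units} with $\eps/2$ to the largest colour class of
the set in question.

(b) Pin $\nu$ on $\Omega=U\cup(U+e_i)$, let $m'$ be the pinned mean, and put $b=P(\ind_\Omega m')$.
By~\eqref{eq:V}, the pinned mean of $\sum_\Omega(h-b)^2$ is at most $2\cV+4\Per U$. Split the edges
$(x,x+e_i)$, $x\in V$, into at most $15$ induced matchings, using a $3$-colouring of the other
coordinates and a partition of the cycle into at most five induced matchings. Apply~\eqref{eq:units}
to each. Then replace $\Psi(b_x,b_{x+e_i})$ by $\Psi(h_x,h_{x+e_i})$, using that $\Psi$ is Lipschitz,
and average with~\eqref{eq:pinned}.
\end{proof}

\section{Local order}\label{sec:core}

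Fix $k=15$. Call a site $x$ \emph{$t$-good} if $h_x$ and $(P^k\sigma)_x$ have the same sign and both
have modulus at least $t$.

Let $\nu$ be a law with mean $m$. Let $\omega:\T\to[0,1]$, $u\in[\frac14,\frac12]$ and $W=\{\omega>u\}$.
Let $F$ be any set that agrees with $\{m<0\}$ on $W$. Put
\[
G=\esum_{xy\subset W}(m_xm_y)_-,\qquad
\cB_0=\cE(\nu)+\cV(\nu,\{\omega>0\})+\|\psi_\omega\|_2^2,\qquad
\cB=\cB_0+\cE(\nu^F)+2\gamma G .
\]
The edges of $\partial F$ inside $W$ contribute at most $-G+\cV$ to $\sum'\nu(\sigma_e)$. So
Lemma~\ref{lem:excess} gives
\begin{equation}\label{eq:budget}
\cB\le C\cB_0+2\gamma\esum_{e\in\partial F,\ e\not\subset W}\nu(\sigma_e)+d^{-1/4}\Per F .
\end{equation}

\begin{proposition}\label{prop:core}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] For $t>0$, the $\nu$-mean number of sites with $\omega_x\ge\frac14$, $|h_x|\ge t$
and $m_x\sgn h_x\le\chi t/4$ is at most $C_t\cB_0$.
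\item[\textup{(b)}] For $t>0$,
$\sum'_{xy\subset W}\nu\bigl(|h_x|\ge t,\ |h_y|\ge t,\ h_xh_y<0\bigr)\le C_t\cB$.
\item[\textup{(c)}] There is $C_0$ such that for every $\delta>0$ there is $t>0$ with the following
property. For every $\eta:\T\to[0,1]$ supported in $\{\omega=1\}$,
\[
\sum_x\eta_x^2\,\nu(x\text{ is not $t$-good})\le\delta\|\eta\|_2^2+C_0\|\psi_\eta\|_2^2+C_\delta\cB .
\]
\end{enumerate}
\end{proposition}

It is important that $C_0$ does not depend on $\delta$.

\begin{proof}
If $|v|\le1$, then $|fPv-P(fv)|\le\psi_f$. Iterating,
\begin{equation}\label{eq:comm}
\|fP^jv-P^j(fv)\|_2\le j\|\psi_f\|_2 .
\end{equation}

(a) By~\eqref{eq:V} and~\eqref{eq:comm}, $\nu(\|\omega h-P(\omega m)\|_2^2)\le2\cB_0$. Apply
Lemma~\ref{lem:response}(a) on $\{\omega\ge\frac14\}$, with $b$ equal to $P(\omega m)/\omega$ truncated to
$[-1,1]$. Use Markov's inequality to discard the sites where $|h-b|>t/2$.

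(b) Unless an endpoint is counted in (a), such an edge has $m_xm_y\le-(\chi t/4)^2$ and contributes to
$G$.

(c) Put $\hat\omega=(2\omega-1)_+$ and $\mu=\hat\omega m$. Write $f\lesssim f'$ if, for every $\eps>0$,
the mean number of sites with $f>f'+\eps$ is at most $C_\eps\cB$. For bounded functions this relation is
preserved by $P$, by Markov's inequality.

\emph{Step 1: a Harnack inequality.} The flipped law $\nu^F$ has mean $|m|$ on $W$, and its covariances
have the same moduli as those of $\nu$. As in (a), $\nu^F(\|\hat\omega h-P|\mu|\|_2^2)\le C\cB_0$. Apply
Lemma~\ref{lem:response}(a) to $\nu^F$ on $\{\hat\omega\ge\eps\}$, with $b=\min(1,P|\mu|/\hat\omega)$. Since
$P|\mu|\le\hat\omega+\psi_{\hat\omega}$ everywhere, we get
\begin{equation}\label{eq:harnack}
\chi P|\mu|\lesssim|\mu| .
\end{equation}

\emph{Step 2: small values of $|m|$ are rare.} Let $t_0$ be as in Lemma~\ref{lem:instab}, and put
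\[
t_{n+1}=\frac{\chi t_n}{8C_1},\qquad Y_n=\{\eta>0,\ |m|\le t_n\},\qquad y_n=\sum_{Y_n}\eta^2 .
\]
Let $f=\eta^2\ind_{Y_{n+1}}$. Applying Lemma~\ref{lem:instab} to the level sets of $f$ gives
$y_{n+1}\le C_1(\Per f+\cB)$. Moreover,
\[
\Per f=\sum_{x,y}P_{xy}(f_x-f_y)_+\le\sum_{x\in Y_{n+1}}2\eta_x\psi_\eta(x)
+\sum_{x\in Y_{n+1},\,y\notin Y_{n+1}}P_{xy}\min(\eta_x^2,\eta_y^2).
\]
The first sum is at most $y_{n+1}/(4C_1)+4C_1\|\psi_\eta\|_2^2$. In the second, the sites $y\in Y_n$
contribute at most $y_n-y_{n+1}$. The other sites $y$ with $\eta_y>0$ have $|\mu_y|>t_n$.
By~\eqref{eq:harnack}, all but $C_n\cB$ sites $x\in Y_{n+1}$ have
$P|\mu|(x)\le2t_{n+1}/\chi=t_n/(4C_1)$. So these $y$ contribute at most $y_{n+1}/(4C_1)+C_n\cB$.
With $q=2C_1/(2C_1+1)$ we obtain $y_{n+1}\le qy_n+4C_1\|\psi_\eta\|_2^2+C_n\cB$, and hence
\begin{equation}\label{eq:yn}
y_n\le q^n\|\eta\|_2^2+12C_1^2\|\psi_\eta\|_2^2+C_n\cB .
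\end{equation}

\emph{Step 3: goodness.} We claim that $\chi P\mu_-\lesssim\mu_-$. Where $\mu\le0$ this follows
from~\eqref{eq:harnack}. At a site with $\mu>0$ and $P\mu_->\eps$, either~\eqref{eq:harnack} fails by
$\chi\eps/2$, or $\mu_+P\mu_-\ge\chi\eps^2/2$; and $\sum_x\mu_+P\mu_-\le G$. This proves the claim.
Iterating, $\chi^jP^j\mu_-\lesssim\mu_-$ for $j\le k$, and likewise for $\mu_+$.

Let $Y'=Y_n\cup\{\eta=0\}$. By~\eqref{eq:comm},
$\|\eta P^j\ind_{Y'}\|_2\le\sqrt{y_n}+k\|\psi_\eta\|_2$. So outside a set of $\eta^2$-weight
$C(y_n+\|\psi_\eta\|_2^2)$, a site $x$ with $\eta_x>0$ has $\mu_x\ne0$ and $P^j|\mu|(x)\ge t_n/2$ for
$j=1,k$. If $\mu_x>0$, then $\mu_-(x)=0$, so
\[
P^j\mu(x)=P^j|\mu|(x)-2P^j\mu_-(x)\ge t_n/3
\]
apart from $C_n\cB$ sites. The case $\mu_x<0$ is symmetric. Finally
$\nu(\|\hat\omega P^j\sigma-P^j\mu\|_2^2)\le C\cB_0$ by~\eqref{eq:V} and~\eqref{eq:comm}. So the remaining
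sites are $t_n/4$-good, with $C_n\cB$ exceptions in mean. Take $n$ large in~\eqref{eq:yn}.
\end{proof}

\begin{corollary}\label{cor:local}
For every $\delta>0$ there is $t>0$ such that, for all $\nu$ and $U$,
\[
\sum_{x\in U}\nu(x\text{ is not $t$-good})+\esum_{xy\subset U}\nu(h_xh_y\le0)
\le\delta|U|+C_\delta(\Per U+\cD(\nu)).
\]
\end{corollary}

\begin{proof}
Pin $\nu$ on $U$. Apply Proposition~\ref{prop:core}(b),(c) to the pinned law, with $\omega=\eta=\ind_U$
and $F=U\cap\{m<0\}$. Here $\|\psi_\omega\|_2^2\le2\Per U$. By~\eqref{eq:budget} and~\eqref{eq:pinned},
$\bE\cB\le C(\Per U+\cD(\nu)+d^{-1/4}|U|)$.
\end{proof}

\section{Isolating a wall}\label{sec:geom}

\subsection{The minus phase}

\begin{lemma}\label{lem:proxy}
Let $\rho=d^{-6}$. For every $\sigma$ there is $Z\subset\T$ such that $\zeta=\sigma\ind_Z$ satisfies
$|\rho^{-1}P^k\zeta-P^k\sigma|\le1/d$ and $P^k\ind_Z\le2\rho$ at every site.
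\end{lemma}

\begin{proof}
Include each site independently with probability $\rho$. Since
$\sum_y((P^k)_{xy})^2=(P^{2k})_{xx}\le Cd^{-k}$, Hoeffding's inequality bounds the probability of failure
at $x$ by $4\exp(-cd^{k-14})=4e^{-cd}$. Each failure event depends on at most $(2d+1)^{2k}$ others. The
Lov\'asz local lemma applies.
\end{proof}

Fix one such $\zeta$ for each $\sigma$, and define $A=A(\sigma)=\{P^k\zeta<0\}$. If $t>1/d$, a $t$-good
site belongs to $A$ exactly when $h_x<0$.

\subsection{Geometry in the continuum}

Let $\X=(\R/L\Z)^d$. We identify a site $x$ with the unit cube $\square_x$ centred at it, an edge with
the common face of two cubes, and a lattice set with a union of cubes. Let $\dist$ be $D$ times the
$\ell^\infty$ distance, and put $|\nabla f|=D^{-1}\sum_i|\partial_if|$. Then $f$ is $1$-Lipschitz for
$\dist$ exactly when $|\nabla f|\le1$ almost everywhere. The perimeter $\Per B=\int|\nabla\ind_B|$
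extends the lattice perimeter. For a continuous $w\ge0$, put $w(B)=\int_Bw$ and
$\Per_wB=\int w|\nabla\ind_B|$.

To return to the lattice, let $z$ be uniform in $[-\frac12,\frac12)^d$ and put $f^z(x)=f(x+z)$. For an
edge $e=xy$, let $f^z(e)$ be the value of $f$ where the segment from $x+z$ to $y+z$ crosses the face
$e$. For a lattice set, $\Per_wB=\sum'_{\partial B}\bE w^z(e)$. Integrating along lines gives
\begin{equation}\label{eq:trace}
\esum_{e\ni x}\bE|f^z(e)-f^z(x)|\le\int_{\square_x}|\nabla f|
\qquad\text{and}\qquad \bE\Per f^z\le\int|\nabla f| .
\end{equation}

\begin{lemma}\label{lem:second}
If $f\ge0$ and $|\nabla f|\le1/r$, then $\bE\|\psi_{f^z}\|_2^2\le32r^{-2}|\{f>0\}|$.
\end{lemma}

\begin{proof}
For $a\in\{\pm e_i\}$ put $\Delta_a(p)=|f(p+a)-f(p)|$, and let $\psi=D^{-1}\sum_a\Delta_a$. We must bound
$\int\psi^2$. Suppose $\Delta_a(p)\le\Delta_b(p)$. Put $v=|\partial_af|+|\partial_af(\cdot+b)|$ and
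$\ell(s)=\int_0^sv(p+s'a)\,ds'$. Then $\ell(1)\ge\Delta_a(p)$ and $\Delta_b(p+sa)\ge\Delta_b(p)-\ell(s)$.
Therefore
\[
\int_0^1(\Delta_bv)(p+sa)\,ds\ge\int_0^{\Delta_a(p)}(\Delta_b(p)-\ell)\,d\ell\ge\tfrac12\Delta_a(p)\Delta_b(p).
\]
Integrate over $p$ and sum over $a,b$, using $D^{-1}\sum_a|\partial_af|\le2/r$. This gives
$\int\psi^2\le16r^{-1}\int\psi\le32r^{-1}\int|\nabla f|$.
\end{proof}

An \emph{$r$-smoothing} of a lattice set $A$ is a lattice set $B$ that minimizes
$\Per B+|A\triangle B|/r$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $B$ be an $r$-smoothing of $A$, and let $w\ge0$ be Lipschitz on $\X$.
\begin{enumerate}
\item[\textup{(a)}] $\Per_wB+w(A\triangle B)/r\le\Per_wA+\int_{A\triangle B}|\nabla w|$.
\item[\textup{(b)}] If $|\nabla w|\le w/r$, then
$w(\{\dist(\cdot,\partial B)\le s\})\le r\,e^{2s/r}\Per_wB$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the coarea formula, $\ind_B$ minimizes $\Per f+\|f-\ind_A\|_1/r$ over real functions on $\T$. The
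subgradient condition gives an antisymmetric $\xi_{xy}\in[-1,1]$, equal to $1$ when $x\in B$ and
$y\notin B$, such that $\dv\xi(x)=\sum_yP_{xy}\xi_{xy}$ satisfies
\[
|\dv\xi|\le1/r\quad\text{on }\T,\qquad \dv\xi=(\ind_A-\ind_B)/r\quad\text{on }A\triangle B .
\]
Extend $\xi$ to a vector field on $\X$ whose $i$th component is, in each cube, affine in the $i$th
coordinate and has the given values on the two faces. Then $|\xi_i|\le1$, and
$D^{-1}\sum_i\partial_i\xi_i=\dv\xi(x)$ on $\square_x$. Integrating $w(\ind_A-\ind_B)\dv\xi$ by parts
gives (a).

For (b), put $\mathcal J(E)=\Per E-|E|/r$ for sets of finite perimeter in $\X$. Call $B'$ \emph{minimal}
if $\mathcal J(B')\le\mathcal J(E)$ for all $E\subset B'$. For $E\subset B$,
\[
\Per E\ge\int_E\dv\xi\ge\int_B\dv\xi-|B\setminus E|/r=\Per B-|B\setminus E|/r,
\]
so $B$ is minimal. Since $\mathcal J$ is submodular, a minimal $B'$ satisfies
$\mathcal J(E\cup B')\le\mathcal J(E)$ for every $E$. Hence finite unions of minimal sets are minimal. The
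set $B^s=\{\dist(\cdot,B)\le s\}$ is a finite union of translates of $B$, so it is minimal.

Compare $B^s$ with $B\cup(B^s\cap\{w\le v\})$ and integrate over $v>0$. By the coarea formula,
\[
\Per_wB^s\le\Per_wB+\int_{B^s\setminus B}(|\nabla w|+w/r)\le\Per_wB+\frac2r\,w(B^s\setminus B).
\]
Also $w(B^s\setminus B)=\int_0^s\Per_wB^{s'}ds'$, because $|\nabla\dist(\cdot,B)|=1$ almost everywhere
outside $B$. Gr\"onwall's inequality gives $w(B^s\setminus B)\le\frac r2e^{2s/r}\Per_wB$. The same
argument applies to the complement of $B$.
\end{proof}

\subsection{The multiscale construction}

From now on $u$ is uniform in $[\frac14,\frac12]$ and independent of $z$.

\begin{proposition}[Isolating a wall]\label{prop:wall}
Let $\eps_0\in(0,1)$, $\lambda_0\ge1$ and $R\ge10$. There are an absolute constant $S_0$, a constant
$S=S(\eps_0,\lambda_0,R)$, and arbitrarily large $\lambda$ for which the following holds when $d$ is
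large. To every $\sigma$ such that $A=A(\sigma)$ satisfies
\begin{equation}\label{eq:mixed}
\min(|A|,N-|A|)\ge\eps_0N,\qquad \Per A\le\eps_0N/(2\lambda),
\end{equation}
one can assign Lipschitz functions $\omega,\eta:\X\to[0,1]$, lattice sets $F^{z,u}$, and a word of a
fixed binary prefix code, such that $\kappa:=\Per_{\eta^2}A>0$ and:
\begin{enumerate}
\item[\textup{(W1)}] $|\nabla\omega|\le1/\lambda$, $|\nabla\eta|\le1/\lambda_0$, and $\omega=1$ on
$\{\eta>0\}$;
\item[\textup{(W2)}] $|\{\omega>0\}|\le S\lambda\kappa$ and $|\{\eta>0\}|\le S_0\lambda_0\kappa$;
\item[\textup{(W3)}] $F^{z,u}$ agrees with $A$ on $\{\omega^z>u\}$, and
\[
\bE\esum_e\Bigl|\ind\{e\in\partial F^{z,u}\}-\ind\{e\in\partial A,\ \omega^z(e)>u\}\Bigr|
\le\frac{300\kappa}R+\frac S\lambda(\Per_\omega A+\kappa);
\]
\item[\textup{(W4)}] the word has length at most $30\kappa/d$, and it determines a set of sites that
contains every site whose cube meets $\{\omega>0\}$, together with $A$ on that set.
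\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: scales.} Put $S_1=2/\eps_0+2e^{2R}$ and fix $j_0$ with $4^{j_0}\ge S_1$. Take any
$j_*>j_0$, and put $j_1=3j_*-2j_0$, $r_j=2^j\lambda_0$ and $\lambda=r_{j_1}$. Let $B_{-1}=A$, let $B_j$
be an $r_j$-smoothing of $B_{j-1}$, and put $I_j=B_j\triangle B_{j-1}$.

By minimality, $|I_j|\le r_j(\Per B_{j-1}-\Per B_j)$. So
$\sum_{j\le j_1}|I_j|\le\lambda\Per A\le\eps_0N/2$. For large $j$ the set $B_j$ is empty or equal to $\T$.
Hence some $n>j_1$ has $|I_n|\ge2^{j_1-n}\eps_0N/2$, and then
\begin{equation}\label{eq:top}
N\le\frac{2r_n^2}{\eps_0\lambda}\Per B_{n-1}.
\end{equation}

\emph{Step 2: weights.} Put $w_j=1$ for $j\ge n$. For $0\le j<n$ put
\[
w_j=8^{-\min\{1,\ \dist(\cdot,\partial B_j)/(R_jr_j)\}}\,w_{j+1},\qquad
R_j=\begin{cases}R,&j\ge j_1,\\ \infty,&j_*\le j<j_1,\\ 10,&j<j_*.\end{cases}
\]
Write $w=w_{j_1}=w_{j_*}$. We have $|\nabla w_j|\le w_j/(2r_j)$ for all $j$, and
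$|\nabla w_j|\le5w_j/(Rr_j)$ for $j\ge j_1$.

Let $a_j=\Per_{w_{j+1}}B_j$ and $\bar\kappa=a_{-1}=\Per_{w_0}A$. Since $w_j=w_{j+1}$ on $\partial B_j$,
Lemma~\ref{lem:smooth}(a) gives
\begin{equation}\label{eq:telescope}
w_j(I_j)\le2r_j(a_{j-1}-a_j)\qquad(0\le j<n).
\end{equation}
In particular $a_j\le\bar\kappa$ for all $j<n$, and $\Per B_{n-1}\le\bar\kappa$. When $R_j<\infty$,
Lemma~\ref{lem:smooth}(b) gives
\[
\int w_j\le\frac18\int w_{j+1}+r_je^{2R_j}\bar\kappa .
\]
Iterate this, using~\eqref{eq:top} and $8^{-j_*}\lambda=4^{-j_0}\lambda_0$. The result is
\begin{equation}\label{eq:mass}
\int w_j\le S_1\frac{r_j^2}\lambda\bar\kappa\quad(j\ge j_1),\qquad \int w_0\le3e^{20}\lambda_0\bar\kappa .
\end{equation}

\emph{Step 3: cutoffs and sets.} For $\theta\in(0,1/e)$ define
\[
\omega=\min\{1,\log_+(w/\theta)\},\qquad \eta=\min\{1,\log_+(w_0/(e\theta))\}.
\]
They satisfy (W1). Put $\bar w_j=w_{\max(j,j_1)}$ and $s=\theta e^u<1$. Let $j(x)$ be the least $j\ge0$
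with $\bar w_j^z(x)>s$, and declare $x\in F^{z,u}$ if $x\in B_{j(x)-1}$. Equivalently,
\[
\ind_{F^{z,u}}(x)=\ind_{B_{n-1}}(x)+\sum_{0\le j<n}\ind\{\bar w^z_j(x)>s\}\bigl(\ind_{B_{j-1}}(x)-\ind_{B_j}(x)\bigr).
\]
This set agrees with $A$ on $\{w^z>s\}=\{\omega^z>u\}$.

For an edge $e=xy$, replace both $\bar w_j^z(x)$ and $\bar w_j^z(y)$ by $\bar w_j^z(e)$ in this formula.
The two endpoints then have the same index $j$. If $j=0$, the two values differ exactly when
$e\in\partial A$. If $j\ge1$, then $\bar w_{j-1}<\bar w_j$ at a point of the face $e$, so
$e\notin\partial B_{j-1}$ and the two values agree. The left side of (W3) is therefore at most
$\sum_{j<n}c_j(\theta)$, where
\[
c_j(\theta)=\sum_{x\in I_j}\esum_{e\ni x}\bE\bigl|\ind\{\bar w_j^z(x)>s\}-\ind\{\bar w_j^z(e)>s\}\bigr| .
\]

By~\eqref{eq:trace}, $\int c_j(\theta)\,d\theta\le\int_{I_j}|\nabla\bar w_j|$. For $j>j_0$ we have
$|\nabla\bar w_j|\le5w_j/(Rr_j)$. Indeed, this is clear for $j\ge j_*$, and for $j_0<j<j_*$ it follows from
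$w\le8^{j_*-j}w_j$ and $8^{j_*-j}r_j\le\lambda$. So~\eqref{eq:telescope} gives
\begin{equation}\label{eq:cut}
\int\sum_{j>j_0}c_j(\theta)\,d\theta\le\frac{10\bar\kappa}R .
\end{equation}
For $j\le j_0$, apply~\eqref{eq:trace} to $\omega$ truncated to $[\frac14,\frac12]$. This gives
$c_j(\theta)\le16\,\omega(I_j)/\lambda$. By Lemma~\ref{lem:smooth}(a),
\begin{equation}\label{eq:cutlow}
\sum_{j\le j_0}c_j(\theta)\le\frac{16r_{j_0}}\lambda\Bigl(\Per_\omega A+(j_0+1)\frac{|\{\omega>0\}|}\lambda\Bigr).
\end{equation}

\emph{Step 4: the code.} Subdivide $\X$ dyadically until the side lies in $[d,2d)$, and retain the cubes
that meet $\{w>\theta\}$. Encode the tree of retained cubes with $2^d$ bits for each inner node. For each
retained leaf, of side $\ell$, record $\zeta$ on the sites within $\ell^\infty$ distance $k+1$ of it. By
Lemma~\ref{lem:proxy} there are at most $C\rho\ell^d$ nonzero entries among these $C\ell^d$ sites, so a
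block of $C\rho\ell^d\log d$ bits suffices. This is a prefix code, and it determines $A$ as required in
(W4).

For a dyadic side $\ell\ge d$, choose $j$ with $D\ell\le r_j<2D\ell$. Then $j\ge j_1$ for large $d$. A
retained cube of side $\ell$ is contained in $\{w_j>\theta/2\}$. By~\eqref{eq:mass}, the total volume of
these cubes has $\theta$-integral at most $8S_1D^2\ell^2\bar\kappa$. So the length $\mathrm{len}(\theta)$
of the word satisfies
\begin{equation}\label{eq:len}
\int\mathrm{len}(\theta)\,d\theta\le CS_1\bar\kappa\Bigl(2^dd^2\sum_\ell\ell^{2-d}+\rho\,d^4\log d\Bigr)\le\frac{\bar\kappa}d .
\end{equation}

\emph{Step 5: the level.} By~\eqref{eq:mass}, \eqref{eq:cut} and~\eqref{eq:len}, each of the four
nonnegative functions
\[
\frac{|\{\omega>0\}|}{S_1\lambda},\qquad\frac{|\{\eta>0\}|}{3e^{20}\lambda_0},\qquad
\frac R{10}\sum_{j>j_0}c_j(\theta),\qquad d\cdot\mathrm{len}(\theta)
\]
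has $\theta$-integral at most $\bar\kappa$. On the other hand $\int\eta^2d\theta\ge w_0/e^2$, so
$\int\Per_{\eta^2}A\,d\theta\ge\bar\kappa/e^2>0$. Since $4e^2<30$, there is a $\theta$ at which the sum
of the four functions is less than $30\Per_{\eta^2}A$. With~\eqref{eq:cutlow}, this $\theta$ satisfies
(W2)--(W4).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Order of constants}

Let $t_1\le1$ be given by Corollary~\ref{cor:local} with $\delta=1/16$, and put $\eps_0=t_1/10$. With
$C_0$ and $S_0$ from Propositions~\ref{prop:core} and~\ref{prop:wall}, put
\[
\lambda_0=4(64C_0+1)S_0,\qquad \delta=\frac1{8S_0\lambda_0},
\]
and let $t$ be given by Proposition~\ref{prop:core}(c) for this $\delta$. The constant $R$ is fixed in
Step~4 below, in terms of $\beta,\gamma,\delta,t$ only. Then $\lambda$ is taken large, and finally $d$.
We write $X=o(Y)$ if $\limsup_{\lambda\to\infty}\limsup_{d\to\infty}|X|/Y=0$, uniformly in everything
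except the constants chosen before $\lambda$.

\subsection{Two macroscopic phases are unlikely}

\begin{proposition}\label{prop:peierls}
With these choices, the event~\eqref{eq:mixed} has $\Q$-probability less than $\frac14$.
\end{proposition}

\begin{proof}
Suppose not. By Kraft's inequality, some word of length $\ell$ is assigned with $\Q$-probability at least
$2^{-\ell}/4$. Let $\nu$ be $\Q$ conditioned on receiving this word. Fix one configuration that receives it,
and let $A,\omega,\eta,F^{z,u},\kappa$ be the objects of that configuration. They are now deterministic.
By (W4), $\cD(\nu)\le Cd^{-3/4}\kappa$. Moreover, $\nu$-almost surely $A(\sigma)$ agrees with $A$ at every
site whose cube meets $\{\omega>0\}$. By (W1) and (W2), $\int|\nabla\omega|\le S\kappa$.

For each $z$, pin $\nu$ on $\{\omega^z>0\}$, and let $\nu'$ be the pinned law and $m$ its mean. Put
$W=\{\omega^z>u\}$. Let $F$ agree with $\{m<0\}$ on $W$ and with $F^{z,u}$ elsewhere. Define $\cB_0$ and
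$\cB$ as in Section~\ref{sec:core} for $(\nu',\omega^z,u,F)$. Let $\bE$ average over $z$, $u$ and the
pinned spins. By~\eqref{eq:pinned}, Lemma~\ref{lem:second} and (W2),
\begin{equation}\label{eq:B0}
\bE\|\psi_{\omega^z}\|_2^2\le32S\kappa/\lambda,\qquad\bE\cB_0=o(\kappa).
\end{equation}

\emph{Step 1: the sets $A$ and $\{m<0\}$ nearly agree.} Apply Corollary~\ref{cor:local} to $\nu$ and the
level sets of $\omega^z$. For every $\delta'>0$ there is $t'>0$ with
\begin{multline*}
\bE\Bigl[\sum_x\omega^z(x)\,\nu(x\text{ is not $t'$-good})
+\esum_{xy}\min(\omega^z(x),\omega^z(y))\,\nu(h_xh_y\le0)\Bigr]\\
\le\delta'S\lambda\kappa+C_{\delta'}(S\kappa+\cD(\nu)).
\end{multline*}
The right side is an arbitrarily small multiple of $\lambda\kappa$ if $\delta'$ is small and then
$\lambda$ is large. Put
\[
\Delta_e^z=|\omega^z(e)-\omega^z(x)|+|\omega^z(e)-\omega^z(y)|\qquad(e=xy).
\]
By~\eqref{eq:trace}, $\sum'_e\bE\Delta_e^z\le S\kappa$. An edge of $\partial A$ inside $\{\omega^z>0\}$ has
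an endpoint that is not $t'$-good, or has $h_xh_y<0$. Also
$\omega^z(e)\le\min(\omega^z(x),\omega^z(y))+\Delta^z_e$. Hence
\begin{equation}\label{eq:area}
\Per_\omega A=o(\lambda\kappa).
\end{equation}
Let $X$ be the set of sites with $\omega^z\ge\frac14$ at which $A$ and $\{m<0\}$ disagree. Such a site is
not $t'$-good, or is counted in Proposition~\ref{prop:core}(a). So $\bE|X|=o(\lambda\kappa)$.

\emph{Step 2: the cost of the flip.} An edge not contained in $W$ can belong to exactly one of
$\partial F$ and $\partial F^{z,u}$ only if it joins $X\cap W$ to the complement of $W$. Averaging over
$u$, the normalized number of such edges is at most
\[
4\,\bE\sum_{x\in X}\psi_{\omega^z}(x)\le4\bigl(\bE|X|\cdot\bE\|\psi_{\omega^z}\|_2^2\bigr)^{1/2}=o(\kappa).
\]
Also $\bE\Per F=O(\lambda\kappa)$ by (W2), (W3) and~\eqref{eq:area}. Let $\phi_e$ be the probability that
$\omega^z(e)>u$ and $e\not\subset W$. Combining \eqref{eq:budget}, (W3), \eqref{eq:B0}
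and~\eqref{eq:area},
\begin{equation}\label{eq:cost}
\bE\cB\le2\gamma\esum_{e\in\partial A}\phi_e\,\nu(\sigma_e)+\frac{600\gamma\kappa}R+o(\kappa).
\end{equation}

\emph{Step 3: wall edges that leave $W$.} Put
$\Gamma=\sum'_{e\in\partial A}\phi_e\,\nu(\text{both ends of $e$ are $t$-good})$. We show that
\begin{equation}\label{eq:flat}
\esum_{e\in\partial A}\phi_e\,\nu(\sigma_e)\le-\chi t^3\Gamma+o(\kappa).
\end{equation}
Fix a large $q$, and put $\tau=q/\lambda$ and $f_e=4\bE(\Delta_e^z-\tau)_+\le8$. Then
\[
\phi_e\le4\bE\bigl[\Delta^z_e\ind\{\omega^z(e)>\tfrac14\}\bigr]\le f_e+16\tau\bE\omega^z(e).
\]
By~\eqref{eq:area}, replacing $\phi$ by $\phi'=\min(\phi,f)$ changes both sides of~\eqref{eq:flat} by
$o(\kappa)$.

Write $f_i(x)$ for $f_e$ at $e=(x,x+e_i)$. For these edges, $\Delta^z_e$ is a function $\Delta_i$ of the
point $x+z$. It is $(4/\lambda)$-Lipschitz in the coordinates other than $i$. So the directions $j\ne i$
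contribute at most $16\lambda^{-1}|\{\Delta_i>\tau\}|\le16q^{-1}\int\Delta_i$ to $\Per f_i$. Direction $i$
contributes at most $8D^{-1}\int\Delta_i$. Therefore
\[
\frac1D\sum_i\|f_i\|_1\le4S\kappa,\qquad \frac1D\sum_i\Per f_i\le\Bigl(\frac{16}q+\frac8D\Bigr)S\kappa .
\]

For each $i$ and $v\in(0,8)$, take $U=\{f_i>v\}$, and let $V$ be the set of $x$ such that
$e=(x,x+e_i)$ lies in $\partial A$ and has $\phi'_e>v$. Apply Lemma~\ref{lem:response}(b), and apply
Corollary~\ref{cor:local} with $\eps$ to $U$ and to $U+e_i$, obtaining a threshold $t'$. For these edges,
$\Psi(h_x,h_{x+e_i})$ is at most $0$ if both ends are $t'$-good, at most $-\chi t^3$ if both are $t$-good,
and at most $\gamma$ always. Integrate over $v$ and sum over $i$ with the factor $1/D$. This
gives~\eqref{eq:flat} for $\phi'$, up to an error
\[
C\eps S\kappa+C_\eps\bigl((q^{-1}+D^{-1})S\kappa+\cD(\nu)\bigr).
\]
Choosing $\eps$ small and then $q$ large proves~\eqref{eq:flat}. With~\eqref{eq:cost},
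\begin{equation}\label{eq:upper}
\bE\cB+2\gamma\chi t^3\Gamma\le\frac{600\gamma\kappa}R+o(\kappa).
\end{equation}

\emph{Step 4: the wall is not free.} Recall that $\kappa=\sum'_{e\in\partial A}\bE\eta^z(e)^2$.
Proposition~\ref{prop:core}(c) applied to $\nu'$ and $\eta^z$, together with Lemma~\ref{lem:second} and
(W2), gives
\[
\sum_x\nu(x\text{ is not $t$-good})\int_{\square_x}\eta^2
\le\delta S_0\lambda_0\kappa+\frac{32C_0S_0\kappa}{\lambda_0}+C_\delta\bE\cB .
\]
By~\eqref{eq:trace}, $\sum'_{e\ni x}\bE\eta^z(e)^2\le\int_{\square_x}(2\eta^2+|\nabla\eta|^2)$, and
$\int|\nabla\eta|^2\le S_0\kappa/\lambda_0$. By the choice of $\lambda_0$ and $\delta$, the edges with an
endpoint that is not $t$-good contribute at most $\kappa/2+2C_\delta\bE\cB$ to $\kappa$, in $\nu$-mean.

Now let $e\in\partial A$ have two $t$-good ends and $\eta^z(e)>0$. Then $\omega^z(e)=1$. If $e\subset W$,
the edge is counted in Proposition~\ref{prop:core}(b), and otherwise it is counted in $\Gamma$. Hence
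\[
\kappa\le\frac\kappa2+(2C_\delta+C_t)\,\bE\cB+\Gamma .
\]
The constants $C_\delta$ and $C_t$ do not depend on $R$ or $\lambda$. By~\eqref{eq:upper} we may choose $R$
so that the right side is at most $3\kappa/4+o(\kappa)$. This is a contradiction.
\end{proof}

\subsection{Conclusion}

Apply Corollary~\ref{cor:local} with $\nu=\Q$ and $U=\T$. By Markov's inequality, at least $N/2$ sites
are $t_1$-good with probability at least $\frac78$. The same corollary with arbitrarily small $\delta$
shows that $\Q(\Per A)/N\to0$ as $d\to\infty$. So $\Per A\le\eps_0N/(2\lambda)$ with probability at least
$\frac78$. By Proposition~\ref{prop:peierls}, with probability at least $\frac12$ half of the sites are
$t_1$-good and one of $A$, $\T\setminus A$ has fewer than $\eps_0N$ sites. Suppose it is $A$; the other
case is symmetric. Outside $A$ we have $P^k\sigma\ge-1/d$, so
\[
M_L=\frac1N\sum_x(P^k\sigma)_x\ge t_1\bigl(\tfrac12-\eps_0\bigr)-\eps_0-\frac1d\ge\frac{t_1}4 .
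\]
Hence $\E\gibbs{M_L^2}\ge t_1^2/32$.

All constants depend on $(\beta,\gamma)$ only through bounds on these parameters, on $\gamma-\gamma_1$,
and on the constant of Proposition~\ref{prop:bulk}. The last is locally uniform, because the free energies
in its proof are Lipschitz in $\beta$, uniformly in $d$ and $L$. This gives the uniformity on compact sets,
and with it Corollary~\ref{cor:main}.

For the Gibbs states, take a subsequential limit of the joint law of $(J,\sigma)$ as $L\to\infty$. It is
invariant under translations and under $\sigma\mapsto-\sigma$, and the conditional law of $\sigma$ given
$J$ is almost surely a Gibbs state. Since $M_L$ is an average of translates of the magnetization of any
fixed box, Jensen's inequality and the ergodic theorem show that the spatial average $\bar M$ of the spins
has $\E\bar M^2\ge c$. So for a set of $J$ of positive probability, both tail events $\{\bar M>0\}$ and
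$\{\bar M<0\}$ have positive conditional probability. Conditioning on them gives two Gibbs states.
Non-uniqueness is a translation-invariant event of the couplings, so it has probability one.\qed

\section{Discussion}\label{sec:disc}

\paragraph{What the mean-field input does.} The condition $J_0>\max(1,T)$ is used once, in
Proposition~\ref{prop:bulk}. The rest of the argument turns a positive nearest-neighbour correlation at a
slightly smaller bias, uniform in $d$, into long-range order. It uses no monotonicity of correlations and no
description of the spin-glass states.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{Zero temperature.} We expect Corollary~\ref{cor:main} to hold uniformly down to $T=0$. Our
constants degenerate in that limit, for instance in Lemma~\ref{lem:cavity}.
\item \emph{The width of the window.} The proof gives no rate for $J_c(T,d)\to1$, and does not decide
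whether $J_c(T,d)$ depends on $T$ in a fixed dimension.
\item \emph{Above the Nishimori point.} For $T>1$ we prove order when $J_0>T$, but not its absence when
$1<J_0<T$.
\item \emph{The magnetization.} We bound it from below but do not show that it converges to the SK value.
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

We use Guerra's interpolation~\cite{Gue} along an adaptively chosen path, in the spirit
of~\cite{BM,Mou}. The covariance estimate is of the type used in stochastic localization~\cite{Eld}. Let
$G$ have $N$ vertices, degree $D$ and transition matrix $P$. Fix $\delta$ with $1/\delta\ge3$ an integer,
and a large $n$ with $w=\delta n$ an integer. For $0\le t\le\beta^2$ and $\delta/n\le a_j^2\le1/N$, put
\[
H(\sigma)=\sqrt{t/D}\sum_eg_e\sigma_e+\sum_x\Bigl(bz_x+\sum_{j=0}^{n-1}a_jz_{j,x}\Bigr)\sigma_x ,
\]
where all the $g$'s and $z$'s are independent standard Gaussians. Define
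\[
\Phi_n=\log\sum_\sigma e^{H(\sigma)},\qquad
\Phi_j=\frac nj\log\E_{z_j}e^{(j/n)\Phi_{j+1}}\quad(1\le j<n),\qquad F_G(t,a)=\frac{\E\Phi_1}N .
\]
Thus $\Phi_j$ is measurable for $\cF_j=\sigma(g,z,z_0,\dots,z_{j-1})$. From now on $\E$ refers to the law
of the Gaussians and $\sigma$ with density $\exp(H(\sigma)-\frac1n\sum_{l=1}^n\Phi_l)$. Under this law, the
derivative of $\Phi_l$ in a parameter is the conditional mean, given $\cF_l$, of the derivative of $H$. Put
\[
m_l=\E[\sigma\mid\cF_l],\qquad C_l=\Cov(\sigma\mid\cF_l),\qquad p_l=\E m_{l,x}^2,\qquad
r_l=\frac1N\sum_{x,y}P_{xy}\E\bigl(\E[\sigma_x\sigma_y\mid\cF_l]^2\bigr).
\]
By transitivity $p_l$ does not depend on $x$, and it is nondecreasing in $l$. Gaussian integration by
parts gives
\begin{equation}\label{eq:derivs}
\frac{\partial F_G}{\partial(a_j^2)}=\frac12\Bigl(1-\frac1n\sum_{l>j}p_l\Bigr),\qquad
\frac{\partial F_G}{\partial t}=\frac14\Bigl(1-\frac1n\sum_lr_l\Bigr).
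\end{equation}
We claim that
\begin{equation}\label{eq:HJ}
\frac1n\sum_l|r_l-p_l^2|\le\eps:=C\bigl(\delta+\delta^{-2}D^{-1/2}\bigr).
\end{equation}

\paragraph{Conditional covariances.} For $1\le j<n$ let $A_j=C_j-\frac1n\sum_{l>j}\Cov(m_l\mid\cF_j)$, so
that $\frac jnC_j\preceq A_j\preceq C_j\preceq NI$. Integration by parts gives
\[
\Cov(z_j,m_{j+1}\mid\cF_j)=a_jA_j,\qquad \Cov(z_j\mid\cF_j)=I+\tfrac jna_j^2A_j\preceq2I .
\]
By Bessel's inequality, $\tr\Cov(m_{j+1}\mid\cF_j)\ge\frac12a_j^2(j/n)^2\tr C_j^2$. The means of the left
sides sum to at most $N$. Hence $\frac1n\sum_{w\le j<n}\E\tr C_j^2\le2N\delta^{-3}$. Also
$N^{-1}\sum_{x,y}P_{xy}|C_{j,xy}|\le(\tr C_j^2/(ND))^{1/2}$. So, on average over $l$, the number $r_l$ is
within $\eps$ of $\E[m_{l,x}^2Y_l]$, where $x$ is a fixed vertex and $Y_l=\sum_yP_{xy}m_{l,y}^2$.

\paragraph{Concentration of $Y_l$.} Each $\Phi_l$ is convex and gauge invariant. So the vector
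$(g_e\sigma_e,z_y\sigma_y,z_{j,y}\sigma_y)$ has a log-concave density with respect to the standard Gaussian
law, and its covariance is at most $I$~\cite{BL}. Put $W_j=a_j^{-1}\sum_yP_{xy}z_{j,y}\sigma_y$. For
$1\le i\le j$, integration by parts gives
\[
\E[W_j\mid\cF_i]=1-\frac1n\sum_{l>j}\E[Y_l\mid\cF_i].
\]
For $i\le n-2w$, the variable $X=(\delta w)^{-1}\sum_{j=i}^{i+w-1}(W_{j+w}-W_j)$ has variance at most
$2/(\delta^4D)$. Its conditional mean given $\cF_i$ is a convex combination of the $\E[Y_l\mid\cF_i]$ with
$i<l\le i+2w$. Since $(Y_l)$ is a submartingale, $\E[X\mid\cF_i]\ge Y_i$ and $\E X\le p_{i+2w}$. As
$\E Y_i=p_i$,
\[
\E|Y_i-p_i|=2\E(Y_i-p_i)_+\le2(p_{i+2w}-p_i)+3\delta^{-2}D^{-1/2}.
\]
Averaging over $i$ proves~\eqref{eq:HJ}.

\paragraph{Comparison.} For $0\le s\le\beta^2$, let $t=\beta^2-s$ and
$a_j^2=\delta/n+\int_0^s(v_{j+1}-v_j)$, where $0=v_0\le v_1\le\dots\le v_n\le1$ may depend on $s$ and have
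increments at most $1/w$. For large $n$ the constraint $a_j^2\le1/N$ holds. Write
$\|v\|^2=\frac1n\sum_lv_l^2$. By \eqref{eq:derivs} and~\eqref{eq:HJ},
\[
\frac{d}{ds}F_G=\frac{v_n}2-\frac14+\frac14\|p-v\|^2-\frac14\|v\|^2+O(\eps).
\]
At $s=0$, $F_G$ is within $\delta/2$ of $f_G(\beta,b)$, by~\eqref{eq:derivs}. At $s=\beta^2$ it does not
depend on the graph, and it depends on the path only through the time average $\bar v$. Call this value
$\Theta(\bar v)$, and put
\[
\mathcal P(\bar v)=\Theta(\bar v)+\beta^2\Bigl(\frac14-\frac{\bar v_n}2+\frac{\|\bar v\|^2}4\Bigr).
\]

On $G$, choose $v_l=w^{-1}\sum_{l-w<i\le l}p_i$, with $p_i=0$ for $i\le0$. The resulting differential
equation has a solution by Peano's theorem, and $\|p-v\|^2\le\delta$. Convexity of $\|\cdot\|^2$ gives
$f_G(\beta,b)\ge\mathcal P(\bar v)-C\eps$. On $G'$, use the same $n$ and the constant path $v=\bar v$.
Dropping the term $\|p-v\|^2$ gives $f_{G'}(\beta,b)\le\mathcal P(\bar v)+C\eps$. Exchange $G$ and $G'$, and
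take $\delta$ of order $D^{-1/6}$.\qed

\end{document}
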